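\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The exact law of overfitting for empirical risk minimizers:\\
cross-validation without a VC assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the generalization error of an empirical risk
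minimizer for the classification loss. Ties are broken by a fixed order, and the
class of predictors and the distribution are arbitrary. Hold out, one after
another, the observations that the minimizer classifies correctly, and let $T$ be
the size of the test sample when the first test error appears. We prove that $T$
measures overfitting. On average over a window of sample sizes, the gap between
generalization error and training error equals an explicit statistic of order
$1/T$ times a standard exponential variable independent of the selected
predictor. The remainder is explicit and contains no complexity term. At each
given sample size, we obtain upper and lower bounds on the gap in terms of $T$.

\bigskip

\noindent We then show that no estimator can improve on this exponential factor.
This determines the exact asymptotic minimax risk for estimating the gap, for
bounded costs of the relative error, and cross-validation with a data-driven test
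size attains it. As a by-product, the leave-one-out estimate is nearly unbiased
conditionally on the selected predictor, again on average over sample sizes.
\end{abstract}

\section{Introduction and motivation}

\noindent Let $\cD_n=(X_i,Y_i)_{1\le i\le n}$ be a learning sample of independent
copies of a pair $(X,Y)$ with unknown distribution $\mathbb{P}$. Let $L$ be a loss
with values in $\{0,1\}$, and let $R(\phi)=\E L(Y,\phi(X))$ be the risk of a
predictor $\phi$. An empirical risk minimizer $\phi_n$ is a member of a class
$\cC$ that makes the fewest errors on $\cD_n$. We would like to know its
generalization error $\Rt_n=R(\phi_n)$. What we see is its training error, or
resubstitution estimate, $\Rh_n$, which is usually too small. We call
\[
G_n:=(\Rt_n-\Rh_n)_+
\]
the \emph{overfit}.

\bigskip

\noindent \citet{Cor10} asks whether cross-validation estimates $\Rt_n$ well, how
large the test sample should be, and whether cross-validation does better than
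resubstitution. He names predictors of infinite VC-dimension as a next step. His
inequalities, like those of \citet{KR99}, are sanity-check bounds. For a class of
VC-dimension $V_{\cC}$ they guarantee at best a precision $\sqrt{V_{\cC}/n}$,
which is the worst-case size of $G_n$ itself. They are void if $V_{\cC}\ge n$, and
they do not tell whether the predictor in hand has overfitted. The question behind
them is: \textit{for an arbitrary class, how much does the learning sample reveal
about $G_n$, and does some cross-validation procedure extract all of it?} We give
an exact answer.

\bigskip

\noindent Here is our \textbf{main result}. Move the well-classified observations
to a test sample one at a time, and retrain each time. Let $T_n$ be the size of the
test sample at the first test error. Let $\Gamma_n$ be a sum of $T_n$ independent
standard exponential variables, so that $\Gamma_n$ is a continuous version of
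$T_n$. Let the sample size $\sn$ be uniform on $\{N,\dots,N+w-1\}$. For every class
and every distribution, there is a standard exponential variable $\cE$, independent
of $\phi_\sn$, such that with probability at least $1-\delta$
\[
\Bigl|\,G_\sn-\cE\;\frac{1-\Rh_\sn}{\Gamma_\sn}\Bigr|\le B(w,\delta)+V(N,\delta),
\]
with
\begin{itemize}
\item $B(w,\delta)=\displaystyle\frac{4\ln(2e/\delta)}{\delta w}$,
\item $V(N,\delta)=\displaystyle\sqrt{\frac{2\Rt_\sn\ln(2e/\delta)}{N}}$.
\end{itemize}
The term $V$ is the precision of an independent test sample of size $N$. The term
$B$ comes from the ends of the window, and it is $O(N^{-1/2})$ as soon as
$w\ge\sqrt N$. The statistic $(1-\Rh_n)/\Gamma_n$ uses only the learning sample and
does not depend on the window.

\bigskip

\noindent Our results go beyond earlier work in four ways.
\begin{itemize}
\item They need no complexity, stability, compression or non-degeneracy assumption.
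\item They are two-sided, and they concern the realized overfit rather than its
mean or its worst case. When $\Rt_n$ and $1-\Rh_n$ are bounded away from zero, we
get a generalization bound at \emph{every} $n$ that is tight up to a factor of
order $\ln\ln n$ and the sampling error (Theorem \ref{thm:fixed}).
\item They are exactly optimal (Theorem \ref{thm:minimax}). For instance, the best
asymptotic worst-case probability of estimating $G_n$ within a factor $\theta$,
over all estimators, is
\[
(1-\theta^{-2})\,\theta^{-2/(\theta^2-1)},
\]
and a multiple of $(1-\Rh_n)/\Gamma_n$ attains it. In particular, no estimator of
$\Rt_n$ is consistent for all classes and distributions.
\item They identify what leave-one-out estimates for these predictors: its
conditional mean given $\phi_\sn$ is $\Rt_\sn$, up to $2/w$ in $L_1$ (Proposition
\ref{prop:loo}).
\end{itemize}
The exact law has three restrictions. The loss takes two values, ties are broken
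by a fixed order, and we average over the sample size. Proposition
\ref{prop:needed} shows that if any one of them is dropped, no estimator is
accurate within any constant factor.

\bigskip

\noindent Section 2 discusses earlier work and Section 3 defines the procedure.
Section 4 contains the results. The lemmas are proved in the Appendices.

\section{Short review of the literature on cross-validation}

\noindent For classes of finite VC-dimension, finite-sample bounds on
cross-validation were given by \citet{Hol96} in the realizable case, by
\citet{KR99} for leave-one-out, and by \citet{Cor10} for all symmetric procedures.
\citet{BKL99} compare $k$-fold with hold-out cross-validation.
\citet{NUW25,NUW26} show that the worst-case mean squared error of $k$-fold
cross-validation for empirical risk minimizers is at least of order $\sqrt k/n$.
Without a VC assumption, the usual hypothesis is stability
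\citep{DW79,BE02,Cor10b}, which empirical risk minimizers over large classes need
not have. \citet{MNPR06} relate stability to the consistency of these minimizers.
\citet{BHT24} show that, for least squares, cross-validation tracks $\E\Rt_n$ more
closely than $\Rt_n$.

\bigskip

\noindent The closest two-sided results come from sample compression and scenario
optimization. \citet{CG23} bound the risk from above by a function of the size of
a stable compression set; see also \citet{HK21}. Under further assumptions
(non-associativity and absence of atoms) they prove a matching lower bound, and
they point out that stability of the compression alone gives none.
\citet{GC26} and \citet{Cal26} continue this line. Ratios of the form
$\binom mk\binom nk^{-1}(1-r)^{m-n}$ are central in \citet{CG23}, and our
Proposition \ref{prop:upper} belongs to the same family of arguments. The counting
in Lemma \ref{lem:law} is related to the sampling lemma of \citet{GW01}. On the
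negative side, \citet{GNSW24a,GNSW24b} construct, for a given $n$, interpolating
rules whose risk cannot be estimated with a small additive error. Proposition
\ref{prop:needed}(i) is a statement of this kind. Our main lower bound uses one
class and one prior for all large $n$, and it matches the upper bound exactly.

\bigskip

\noindent We borrow three other ideas. The first is the comparison of minimizers
by which \citet{Cor10} proves that cross-validation is never below resubstitution;
Lemma \ref{lem:cons} is its pointwise form. The second is to judge a predictor by
how long it survives, as in the pocket algorithm \citep{Gal90}, or by its distance
to instability, as in differential privacy \citep{DL09}. The third is to condition
on a selection until a truncated one-parameter family remains
\citep{FST14,LSST16,AKM24}. These works on selection use Gaussian or exponential
family models, or asymptotic approximations. Here there is no model, and the
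one-parameter family is the conditional law of the sample size. To our knowledge,
the resulting law of $G_n$, the lower bound on $G_n$ at a given $n$, and the minimax
theorem are new.

\section{Notations and definitions}

\noindent We write $Z_i=(X_i,Y_i)$, and $\ell(\phi,z)=L(y,\phi(x))$ for $z=(x,y)$.
The predictor trained on a finite sample $\cD$ is $\phi_{\cD}$, and
$\phi_n=\phi_{\cD_n}$. The sample $\cD$ with one more observation $z$ is $\cD+z$.
The number of training errors is $K_n=n\Rh_n$. We set $0^0=1$.

\begin{definition}[Critical test size]
For $0\le\nu\le n-K_n$, let the test sample $\cD^{ts}_\nu$ consist of the last $\nu$
observations of $\cD_n$ that $\phi_n$ classifies correctly. Let the training sample
$\cD^{tr}_\nu$ consist of the other $n-\nu$ observations. The critical test size is
\[
T_n:=\min\{\nu\ge1:\ \phi_{\cD^{tr}_\nu}\text{ makes an error on }\cD^{ts}_\nu\},
\]
with $T_n:=n-K_n+1$ if there is no such $\nu$.
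\end{definition}

\begin{definition}[Cross-validation estimator of the overfit]
Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, independent
of the data. We put
\[
\Gamma_n:=\xi_1+\dots+\xi_{T_n},\qquad \Gh^{CV}_n:=\frac{1-\Rh_n}{\Gamma_n}.
\]
\end{definition}

\begin{example}[Memorization]
Let $X$ take values in $\mathbb N$ and let $Y=1$. Let $\cC$ consist of the
indicators of finite sets, smaller sets being preferred. Then $V_{\cC}=\infty$,
$\Rh_n=0$, and $G_n$ is the probability of the unobserved values. Reading the
sample backwards, $T_n$ is the number of steps needed to meet an observation whose
value does not occur earlier.
\end{example}

\noindent We also use the leave-one-out estimate
$\Rh^{loo}_n=\frac1n\sum_i\ell(\phi_{\cD_n-Z_i},Z_i)$ and the optimal error
$R_{opt}=\inf_{\phi\in\cC}R(\phi)$.

\section{Results}

\subsection{Hypotheses $\cH$}

\noindent The loss takes values in $\{0,1\}$. The class $\cC$ carries a total order
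that does not depend on the sample or on its size. For each finite sample $\cD$,
possibly empty, $\phi_{\cD}$ is the first minimizer of
$\sum_{z\in\cD}\ell(\phi,z)$ in this order. We assume that it exists, and that
$\ell$ and $\cD\mapsto\phi_{\cD}$ are measurable for some $\sigma$-field on $\cC$.
\textbf{These are the hypotheses $\cH$.} They hold for any enumerated countable
class of measurable classifiers. Nothing is assumed about $\mathbb P$ or $V_{\cC}$.

\bigskip

\noindent Taking the positive part in $G_n$ loses little. For every $\phi\in\cC$ we
have $\Rh_n-\Rt_n\le\frac1n\sum_i\ell(\phi,Z_i)-R_{opt}$, and therefore
$\E(\Rh_n-\Rt_n)_+\le\sqrt{R_{opt}/n}$.

\subsection{Cross-validation at a given sample size}

\noindent A large critical test size certifies a small overfit.

\begin{proposition}[Upper bound]\label{prop:upper}
Assume $\cH$. Let $n\ge2$, $0<\delta<1$ and $\lambda=\ln(\log_2(2n)/\delta)$. With
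probability at least $1-\delta$,
\[
G_n\le\frac{4\lambda}{T_n}+4\sqrt{\frac{\lambda\Rh_n}{n}}.
\]
\end{proposition}

\noindent We need two lemmas, which are also used in the rest of the paper.

\begin{lemma}\label{lem:cons}
Under $\cH$:
\begin{itemize}
\item[(a)] if $\ell(\phi_{\cD},z)=0$, then $\phi_{\cD+z}=\phi_{\cD}$;
\item[(b)] if $\ell(\phi_{\cD+z},z)=1$, then $\phi_{\cD}=\phi_{\cD+z}$;
\item[(c)] for $0\le\nu\le n-K_n$, we have $T_n>\nu$ if and only if
$\phi_{\cD^{tr}_\nu}$ makes no error on $\cD^{ts}_\nu$, and in that case
$\phi_{\cD^{tr}_\nu}=\phi_n$.
\end{itemize}
\end{lemma}

\noindent For $k,m\ge0$, let $A_{k,m}$ be the event that $\phi_{k+m}$ misclassifies
$Z_1,\dots,Z_k$ and classifies $Z_{k+1},\dots,Z_{k+m}$ correctly. Define a measure
on $\cC$ by $\mu_{k,m}(d\phi)=\Pr(A_{k,m},\ \phi_{k+m}\in d\phi)$, and set
$\mu_{k,m}=0$ for $m<0$.

\begin{lemma}\label{lem:law}
Under $\cH$, for $0\le k\le n$ and $\nu\ge0$,
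\begin{equation}\label{eq:law}
\Pr(\phi_n\in d\phi,\ K_n=k,\ T_n>\nu)
=\binom nk(1-R(\phi))^{\nu}\,\mu_{k,n-k-\nu}(d\phi).
\end{equation}
Moreover, for all $k,m\ge0$,
\begin{equation}\label{eq:mono}
\mu_{k+1,m}(d\phi)\le R(\phi)\,\mu_{k,m}(d\phi).
\end{equation}
\end{lemma}

\noindent{\bfseries Proof of Proposition \ref{prop:upper}.}
Let $1\le\nu\le n$. By (\ref{eq:law}), $\Rt_n<1$ almost surely on $\{T_n>\nu\}$. On
this event put
\[
M_\nu=\frac{\binom{n-\nu}{K_n}}{\binom n{K_n}}(1-\Rt_n)^{-\nu}
=\prod_{i=0}^{\nu-1}\frac{1-K_n/(n-i)}{1-\Rt_n},
\]
and put $M_\nu=0$ elsewhere. We apply (\ref{eq:law}) at size $n$, and then at size
$n-\nu$ with no observation held out:
\[
\E M_\nu\le\sum_{k=0}^{n-\nu}\binom{n-\nu}{k}\mu_{k,n-\nu-k}(\cC)=1 .
\]
There are at most $\log_2(2n)$ powers of two in $[1,n]$. By Markov's inequality,
with probability at least $1-\delta$ we have $M_\nu\le e^\lambda$ for all of them.
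For those that are smaller than $T_n$, this gives
$1-\Rt_n\ge e^{-\lambda/\nu}(1-K_n/(n-\nu+1))$, and so
\begin{equation}\label{eq:nu}
\Rt_n\le\frac{K_n}{n-\nu+1}+\frac\lambda\nu .
\end{equation}
If $T_n=1$, the claim is trivial because $\lambda\ge\ln2$. Otherwise
$x=\min\bigl(T_n/2,(n\lambda/\Rh_n)^{1/2}\bigr)$ is at least $1$. Take the power of
two $\nu$ in $(x/2,x]$. Since $T_n\le n+1$, we have $n-\nu+1\ge n/2$. Hence
\[
\frac{K_n}{n-\nu+1}\le\Rh_n+\frac{2\nu\Rh_n}{n}
\le\Rh_n+2\sqrt{\frac{\lambda\Rh_n}n},
\qquad
\frac\lambda\nu\le\frac{4\lambda}{T_n}+2\sqrt{\frac{\lambda\Rh_n}n}.
\]
We conclude by (\ref{eq:nu}). $\Box$

\bigskip

\noindent Conversely, a small critical test size reveals a large overfit.

\begin{proposition}[Lower bound]\label{prop:lower}
Assume $\cH$. Let $n\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,
conditionally on $\phi_n$,
\[
G_n\ge\frac{\delta\,\Rt_n(1-\Rh_n)}{T_n}-\sqrt{\frac{\Rh_n}{n}}.
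\]
\end{proposition}

\noindent The overfit enters through the following property of the binomial law.

\begin{lemma}\label{lem:bin}
Let $0<r<1$, $0\le k\le j$ and $W\sim\mathrm{Bin}(j,r)$. The ratio
$\kappa_r(j,k)=\Pr(W=k)/\Pr(W\le k)$ is nonincreasing in $k$ and nondecreasing in
$j$, and
\[
(jr-k)_+\le(j-k)\,r\,\kappa_r(j,k)\le(jr-k)_++\sqrt{\min(k,jr)}.
\]
\end{lemma}

\noindent{\bfseries Proof of Proposition \ref{prop:lower}.}
The inequality is immediate if $\Rt_n\in\{0,1\}$. We condition on $\phi_n=\phi$ with
$r=R(\phi)\in(0,1)$; what follows holds for almost every such $\phi$. Put
$b_k=\binom nkr^k(1-r)^{n-k}$, $F_k=b_0+\dots+b_k$ and
$\kappa_k=b_k/F_k=\kappa_r(n,k)$. Define $Q_k$ by
$\Pr(K_n=k\mid\phi_n=\phi)=b_kQ_k$, with $Q_k=0$ for $k>n$. The case $\nu=0$ of
(\ref{eq:law}) reads
\[
\mu_{k,n-k}(d\phi)=r^k(1-r)^{n-k}Q_k\,\Pr(\phi_n\in d\phi).
\]
By (\ref{eq:mono}), $\mu_{k,n-k-\nu}\ge r^{-\nu}\mu_{k+\nu,n-k-\nu}$. Inserting this
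in (\ref{eq:law}) gives
\[
\Pr(K_n=k,\ T_n>\nu\mid\phi_n=\phi)\ge b_kQ_{k+\nu}\qquad(\nu\ge0).
\]
The case $\nu=1$ shows that $Q_k$ is nonincreasing. With
$\nu_k=\lfloor\delta/\kappa_k\rfloor$, we obtain
\[
\Pr(T_n\kappa_{K_n}\le\delta\mid\phi_n=\phi)
\le\sum_{k=0}^nb_k(Q_k-Q_{k+\nu_k})
=\sum_{j=0}^n(Q_j-Q_{j+1})\sum_{k:\,k\le j<k+\nu_k}b_k .
\]
Suppose the inner sum is not empty, and let $k_0$ be its smallest index. It has at
most $j-k_0+1\le\nu_{k_0}\le\delta/\kappa_{k_0}$ terms. Each term satisfies
$b_k=\kappa_kF_k\le\kappa_{k_0}F_j$ by Lemma \ref{lem:bin}. So the inner sum is at
most $\delta F_j$, and the probability is at most
\[
\delta\sum_{j=0}^n(Q_j-Q_{j+1})F_j=\delta\sum_{k=0}^nb_kQ_k=\delta .
\]
On the complementary event, Lemma \ref{lem:bin} yields
\[
\frac{\delta\,r(1-\Rh_n)}{T_n}\le(1-\Rh_n)\,r\,\kappa_r(n,K_n)
\le G_n+\sqrt{\frac{\Rh_n}n}.\qquad\Box
\]

\noindent We put the two propositions together.

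\begin{theorem}[Overfit at a given sample size]\label{thm:fixed}
Assume $\cH$. Let $n\ge2$, $0<\delta<1$ and $\lambda=\ln(\log_2(2n)/\delta)$. With
probability at least $1-2\delta$,
\[
\frac{\delta\,\Rt_n(1-\Rh_n)}{T_n}-\sqrt{\frac{\Rh_n}{n}}
\;\le\;G_n\;\le\;\frac{4\lambda}{T_n}+4\sqrt{\frac{\lambda\Rh_n}{n}}.
\]
\end{theorem}

\noindent Fix $\delta$, and suppose that $\Rt_n(1-\Rh_n)$ is bounded away from zero.
The observable right-hand side is then $O((G_n+n^{-1/2})\ln\ln n)$. Up to this
factor and the sampling error, it is as good as any valid bound on $G_n$, whether
that bound uses the VC-dimension, Rademacher averages, compression or knowledge of
$\mathbb P$.

\subsection{Cross-validation over a window of sample sizes}

\noindent Let $N,w\ge1$ and $N'=N+w-1$. Let $\sn$ be uniform on $\{N,\dots,N'\}$,
independent of the observations and of the $\xi_i$. A probability involving $\sn$ is
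thus an average over $w$ consecutive sample sizes. After this averaging, the two
sides of Theorem \ref{thm:fixed} meet.

\begin{theorem}[Exact law of the overfit]\label{thm:law}
Assume $\cH$. There is a standard exponential variable $\cE$, independent of
$\phi_\sn$, such that for all $0<\delta<1$
\[
\Pr\Bigl(\bigl|G_\sn-\cE\,\Gh^{CV}_\sn\bigr|>B(w,\delta)+V(N,\delta)\Bigr)\le\delta,
\]
with
\begin{itemize}
\item $B(w,\delta)=\displaystyle\frac{4\ln(2e/\delta)}{\delta w}$,
\item $V(N,\delta)=\displaystyle\sqrt{\frac{2\Rt_\sn\ln(2e/\delta)}{N}}$.
\end{itemize}
\end{theorem}

\noindent The proof treats the sample size as the observation and $\Rt_\sn$ as the
parameter. It uses a discrete form of the classical fact that the cumulative hazard
of a lifetime is exponential.

\begin{lemma}\label{lem:haz}
Let $J$ be a random variable with support $\{a,\dots,N'\}$, and let
$h_j=\Pr(J=j\mid J\ge j)$. Let $\zeta_a,\dots,\zeta_{N'}$ be independent standard
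exponential variables, independent of $J$. Then $\sum_{j=a}^Jh_j\zeta_j$ is standard
exponential, and $\Pr(\sum_{j=a}^Jh_j>1+t)\le e^{-t}$ for $t\ge0$.
\end{lemma}

\noindent{\bfseries Proof of Theorem \ref{thm:law}.} There are four steps.

\medskip

\noindent\emph{1. The conditional law of the sample size.}
Put $S_n=n+1-T_n$, so that $K_n\le S_n\le n$. For $k\le s\le n$, take the difference
of (\ref{eq:law}) at $\nu=n-s$ and at $\nu=n-s+1$:
\[
\Pr(\phi_n\in d\phi,\ K_n=k,\ S_n=s)=\binom nk(1-R(\phi))^{n-s}\mu^*_{k,s}(d\phi),
\]
where $\mu^*_{k,s}=\mu_{k,s-k}-(1-R)\mu_{k,s-k-1}$. This measure is nonnegative, by
the case $n=s$, and \emph{it does not depend on $n$}. Condition on
$(\phi_\sn,K_\sn,S_\sn)=(\phi,k,s)$, and write $r=R(\phi)$ and $a=\max(N,s)$. By
Bayes' formula,
\begin{equation}\label{eq:size}
\Pr(\sn=j\mid\phi,k,s)=\frac{v_j}{v_a+\dots+v_{N'}}\quad(a\le j\le N'),
\qquad v_j:=\binom jk(1-r)^{j-s}.
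\end{equation}

\medskip

\noindent\emph{2. The exponential variable.}
Let $h_j=v_j/(v_j+\dots+v_{N'})$ and define
\begin{equation}\label{eq:E}
\cE=\sum_{j=a}^{\sn}h_j\,\xi_{j-s+1},\qquad H=\sum_{j=a}^{\sn}h_j .
\end{equation}
Note that $\Gamma_\sn=\sum_{j=s}^{\sn}\xi_{j-s+1}$. If $r=1$, then almost surely
$\sn=s=a$, $H=1$ and $\cE=\Gamma_\sn=\xi_1$. In that case
$G_\sn=1-\Rh_\sn=\cE\,\Gh^{CV}_\sn$ exactly. If $r<1$, Lemma \ref{lem:haz} applies.
In both cases $\cE$ is conditionally standard exponential, hence independent of
$\phi_\sn$, and $\Pr(H>1+t)\le e^{-t}$. In the next step, and in the two inequalities
derived in step 4, we may assume $r<1$.

\medskip

\noindent\emph{3. The hazard rate.}
Suppose $r>0$. In Bernoulli trials of parameter $r$, the $(k+1)$-th success occurs
at trial $i+1$ with probability $\binom ikr^{k+1}(1-r)^{i-k}$. The sum of these
numbers over $i\ge j$ is $\Pr(\mathrm{Bin}(j,r)\le k)$. Thus
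\[
g_j:=\frac{v_j}{\sum_{i\ge j}v_i}=r\,\kappa_r(j,k).
\]
By Lemma \ref{lem:bin}, $g_j$ is nondecreasing and
\begin{equation}\label{eq:g}
(jr-k)_+\le(j-k)g_j\le(jr-k)_++\sqrt{jr}.
\end{equation}
With $q=N'-j+1$, we have
$\sum_{i>N'}v_i/\sum_{i\ge j}v_i=\prod_{i=j}^{N'}(1-g_i)\le(1-g_j)^q$. Therefore
\begin{equation}\label{eq:h}
g_j\le h_j\le\frac{g_j}{1-(1-g_j)^q}
=g_j+\frac{(1-g_j)^q}{\sum_{i=0}^{q-1}(1-g_j)^i}\le g_j+\frac1{N'-j+1}.
\end{equation}
If $r=0$, then $v_j$ is nondecreasing, so (\ref{eq:g}) and the outer bounds in
(\ref{eq:h}) hold with $g_j=0$.

\medskip

\noindent\emph{4. Comparison with the overfit.}
Write $m=\sn-k$ and $u=(\sn r-k)_+$. Then $G_\sn=u/\sn$ and
$\Gh^{CV}_\sn=m/(\sn\Gamma_\sn)$. Since
$\cE/\Gamma_\sn\le\max_{a\le j\le\sn}h_j$, the upper bounds in (\ref{eq:g}) and
(\ref{eq:h}) give
\begin{equation}\label{eq:up}
\cE\,\Gh^{CV}_\sn\le\frac m\sn\Bigl(g_\sn+\frac1{N'-\sn+1}\Bigr)
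\le G_\sn+\sqrt{\frac r\sn}+\frac1{N'-\sn+1}.
\end{equation}
In the other direction, we claim that
\begin{equation}\label{eq:down}
G_\sn\le\cE\,\Gh^{CV}_\sn+\sqrt{\frac{2rH}{\sn}}+\frac H{\sn-N+1}.
\end{equation}
This is trivial if $r=0$. Otherwise let $d=\sn-a$. The lower bounds in (\ref{eq:g})
and (\ref{eq:h}) give
\begin{equation}\label{eq:lin}
m\,h_{\sn-i}\ge(u-ri)_+\ge(u-rd)_+\qquad(0\le i\le d).
\end{equation}
Summing over $i$,
\[
mH\ge\int_0^d(u-rx)_+\,dx\ge\frac{\min(u,rd)^2}{2r}.
\]
Hence $u=\min(u,rd)+(u-rd)_+\le\sqrt{2rmH}+(u-rd)_+$. If $a=s$, then $\cE/\Gamma_\sn$
is a weighted mean of $h_a,\dots,h_\sn$, and (\ref{eq:lin}) gives
$(u-rd)_+\le m\cE/\Gamma_\sn$. If $a=N$, then $d+1=\sn-N+1$, and (\ref{eq:lin}) gives
$(u-rd)_+\le mH/(\sn-N+1)$. Dividing by $\sn\ge m$ proves (\ref{eq:down}).

Finally, $H>\ln(2e/\delta)$ has probability at most $\delta/2$. Each of $N'-\sn+1$
and $\sn-N+1$ is uniform on $\{1,\dots,w\}$, so each is smaller than $\delta w/4$
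with probability at most $\delta/4$. Outside these three events, (\ref{eq:up}) and
(\ref{eq:down}) give the result. $\Box$

\bigskip

\noindent The same averaging tells us what the ordinary leave-one-out procedure
estimates.

\begin{proposition}[Leave-one-out]\label{prop:loo}
Under $\cH$,
\[
\E\,\bigl|\,\E(\Rh^{loo}_\sn\mid\phi_\sn)-\Rt_\sn\bigr|\le\frac2w .
\]
\end{proposition}

\noindent{\bfseries Proof.}
Let $f:\cC\to[-1,1]$ be measurable and put $c_n=\E[(1-\Rt_n)f(\phi_n)]$. By symmetry
and Lemma \ref{lem:cons}(a),
\[
\E[(1-\Rh^{loo}_n)f(\phi_n)]
=\E[(1-\ell(\phi_{n-1},Z_n))f(\phi_{n-1})]=c_{n-1}.
\]
Thus $\E[(\Rh^{loo}_n-\Rt_n)f(\phi_n)]=c_n-c_{n-1}$. The average over the window is
$(c_{N'}-c_{N-1})/w\le2/w$. Take the supremum over $f$. $\Box$

\subsection{Optimality among all estimators}

\noindent A \emph{problem} consists of an ordered class, a loss and a distribution
satisfying $\cH$. We say that it \emph{overfits} if $\sqrt n\,G_n\to\infty$ in
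probability, so that the error of resubstitution dominates the sampling error. An
\emph{estimator} $\Gh_n$ is any real measurable function of $\cD_n$ and of an
independent randomization. It may depend on everything in the problem except
$\mathbb P$.

Let $\rho:\mathbb R\to[0,1]$ be a Borel cost function, continuous almost everywhere
and equal to $1$ on $(-\infty,0]$. Define
\[
\mathcal R_N(\Gh)=\frac1N\sum_{n=N}^{2N-1}\E\,\rho(\Gh_n/G_n),
\qquad
\rho^*=\inf_{c>0}\E\,\rho(c/\cE),
\]
where $\cE$ is standard exponential and the cost is taken to be $1$ when $G_n=0$.

\begin{corollary}[Relative error]\label{cor:rel}
For every problem that overfits and every $c>0$, we have
$\mathcal R_N(c\,\Gh^{CV})\to\E\rho(c/\cE)$ as $N\to\infty$.
\end{corollary}

\noindent{\bfseries Proof.}
Take $w=N$ in Theorem \ref{thm:law}. The remainder is $O(N^{-1/2})$ in probability,
so $\cE\,\Gh^{CV}_\sn/G_\sn\to1$ in probability. Hence $c\,\Gh^{CV}_\sn/G_\sn$
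converges in law to $c/\cE$, which has a density. $\Box$

\bigskip

\noindent For the lower bound we use predictors with independent errors, as in the
random energy model of \citet{Der81}. Let $X$ take values in $\{0,1\}^{\mathbb N}$,
let $Y=0$ and $L(y,y')=|y-y'|$. The \emph{coordinate class} consists of the
predictors $\psi_j(x)=x_j$, ordered by $j$. For
$\mathbf r\in[r_0,1/2]^{\mathbb N}$ with $r_0>0$, let $\mathbb P_{\mathbf r}$ make
the coordinates independent Bernoulli variables of parameters $r_j$. View the sample
as a matrix with $n$ rows. Almost surely some column vanishes. If $J$ is the first
such column, then
\[
\phi_n=\psi_J,\qquad\Rh_n=0,\qquad G_n=r_J\ge r_0 .
\]
So all these problems overfit.

\begin{proposition}[Least favourable prior]\label{prop:prior}
For every $\eta>0$ there are $r_0>0$, an integer $n_0$ and a prior $\pi$ on
$[r_0,1/2]^{\mathbb N}$ such that, for all $n\ge n_0$ and all estimators,
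\[
\int\E_{\mathbf r}\,\rho(\Gh_n/G_n)\,\pi(d\mathbf r)\ge\rho^*-\eta .
\]
\end{proposition}

\noindent{\bfseries Proof.}
We choose the prior so that, at every large $n$, the posterior law of $G_n$ is
almost exponential. Let $0<\varepsilon\le1/4$; we fix $r_0$ later. Put
$z_t=\int_{r_0}^{1/2}(1-r)^{-t}dr$. Cut $\mathbb N$ into consecutive blocks
$t=1,2,\dots$ of sizes $\lceil\varepsilon^2z_t\rceil$. Under $\pi$ the $r_j$ are
independent, with density $(1-r)^{-t}/z_t$ on $[r_0,1/2]$ in block $t$. Under the
joint law of $\mathbf r$ and the sample, the pairs formed by $r_j$ and column $j$ are
independent.

Call $\alpha=n+1-t$ the age of block $t$. For $1\le\alpha\le n$, a column of this
block vanishes with probability $\beta_\alpha/z_t$, where
\[
\beta_\alpha=\int_{r_0}^{1/2}(1-r)^{\alpha-1}dr
=\frac{(1-r_0)^\alpha-2^{-\alpha}}{\alpha}.
\]
This probability is also at most $(1-r_0)^n$. The mean number of vanishing columns in
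the block therefore lies between $\varepsilon^2\beta_\alpha$ and
$\varepsilon^2\beta_\alpha+(1-r_0)^n$.

Let $\alpha^*$ be the age of the block containing $J$. By the union bound,
\[
\Pr(\alpha^*>\varepsilon/r_0)
\le\varepsilon^2\,\frac{r_0}{\varepsilon}\sum_{\alpha\ge1}(1-r_0)^\alpha+n(1-r_0)^n
\le\varepsilon+n(1-r_0)^n .
\]
For $1/\varepsilon\le\alpha\le\varepsilon/r_0$, we have
$\alpha\beta_\alpha\ge1-\varepsilon-2^{-4}\ge1/2$. If $n\ge\varepsilon/r_0$, blocks
of all these ages exist, and $\alpha^*<1/\varepsilon$ requires that none of their
columns vanish. By independence,
\[
\Pr(\alpha^*<1/\varepsilon)\le
\exp\Bigl(-\frac{\varepsilon^2}2
\sum_{1/\varepsilon\le\alpha\le\varepsilon/r_0}\frac1\alpha\Bigr).
\]
Choose $r_0$ so small that this is at most $\varepsilon$. Then, for all $n$ beyond
some $n_0$,
\begin{equation}\label{eq:age}
\Pr(1/\varepsilon\le\alpha^*\le\varepsilon/r_0)\ge1-3\varepsilon .
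\end{equation}

Condition on the randomization of the estimator and on a sample for which
$\alpha^*=\alpha$ lies in this range. By independence of the pairs, $r_J$ has density
$(1-r)^{\alpha-1}/\beta_\alpha$ on $[r_0,1/2]$. Since $\alpha\beta_\alpha\le1$, the
density of $\alpha r_J$ is at least $(1-x/\alpha)^\alpha$ on $[\alpha r_0,\alpha/2]$.
As $(1-x/\alpha)^\alpha$ increases with $\alpha$, this density is at least
\[
f_\varepsilon(x)=(1-\varepsilon x)^{1/\varepsilon}\,
\one\{\varepsilon\le x\le1/(2\varepsilon)\}.
\]
We also have $f_\varepsilon(x)\le e^{-x}$. The total variation distance between the
laws of $\alpha r_J$ and $\cE$ is thus at most $\tau_\varepsilon=1-\int f_\varepsilon$.
By dominated convergence, $\tau_\varepsilon\to0$ as $\varepsilon\to0$.

Under the conditioning, $c=\alpha\Gh_n$ is a constant, and
$\Gh_n/G_n=c/(\alpha r_J)$. The conditional mean cost is therefore at least
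$\rho^*-\tau_\varepsilon$; if $c\le0$, it equals $1$. By (\ref{eq:age}), the integral
in the statement is at least $\rho^*-\tau_\varepsilon-3\varepsilon$. Take
$\varepsilon$ small. $\Box$

\bigskip

\noindent The upper and lower bounds coincide.

\begin{theorem}[Exact minimax risk]\label{thm:minimax}
We have
\[
\inf_{\Gh}\ \sup\ \limsup_{N\to\infty}\ \mathcal R_N(\Gh)=\rho^*,
\]
where the infimum is over all sequences of estimators and the supremum is over all
problems that overfit. The value is unchanged if the infimum is restricted to the
multiples of $\Gh^{CV}$, or if the supremum is restricted to the coordinate class.
\end{theorem}

\noindent{\bfseries Proof.}
Corollary \ref{cor:rel} gives the upper bound. For any sequence of estimators,
Proposition \ref{prop:prior} gives $\int\mathcal R_N(\Gh)\,d\pi\ge\rho^*-\eta$ for
$N\ge n_0$. Fatou's lemma, applied to $1-\mathcal R_N$, gives
$\int\limsup_N\mathcal R_N(\Gh)\,d\pi\ge\rho^*-\eta$. So the upper limit is at least
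$\rho^*-\eta$ for some fixed $\mathbf r$. $\Box$

\bigskip

\noindent For example, let $\rho$ be $0$ on $[1/\theta,\theta]$ and $1$ elsewhere,
with $\theta>1$. The limiting probability of success of $c\,\Gh^{CV}$ is
$e^{-c/\theta}-e^{-c\theta}$. It is largest at $c=2\theta\ln\theta/(\theta^2-1)$,
which gives
\[
1-\rho^*=(1-\theta^{-2})\,\theta^{-2/(\theta^2-1)}.
\]
This is about $0.47$, $0.68$ and $0.945$ for $\theta=2$, $3$ and $10$. Since
$G_n\ge r_0$ in the lower bound, it also follows that no estimator of $\Rt_n$ is
consistent for all distributions on the coordinate class.

\bigskip

\noindent We finally show that the three restrictions in Theorem \ref{thm:law} are
needed.

\begin{proposition}[Role of the hypotheses]\label{prop:needed}
Let $\theta>1$ and $\eta>0$. In each case below, there are a class and a prior on
distributions such that $G_n$ is bounded away from zero and every estimator satisfies
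$\Pr(1/\theta\le\Gh_n/G_n\le\theta)\le\eta$, the probability including the prior:
\begin{itemize}
\item[(i)] under $\cH$, at one sample size $n$ given in advance;
\item[(ii)] at all $n$, if the order that breaks ties may depend on $n$;
\item[(iii)] at all $n$, with a fixed order, if the loss may take three values.
\end{itemize}
\end{proposition}

\noindent{\bfseries Proof.}
Let $\pi_t$ have density proportional to $(1-r)^{-t}/r$ on $[r_0,1/2]$, and let
$\Lambda=\ln(1/(2r_0))$.

(i) In the coordinate class, draw the $r_j$ independently from $\pi_n$. Given the
sample, $\ln r_J$ is uniform on an interval of length $\Lambda$. The probability of
success is at most $2\ln\theta/\Lambda$, which is small for small $r_0$.

(ii) Split $\mathbb N$ into infinitely many infinite blocks and use $\pi_t$ in block
$t$. At size $n$, put block $n$ first in the order, and argue as in (i).

(iii) Use independent Bernoulli coordinates $x_j$ of parameter $1/2$ and $x_{j,i}$ of
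parameter $r_{j,i}$, for $j,i\ge1$. Draw the $r_{j,i}$ independently from
$\pi_{\log_2j}$. Order the predictors $\max(r_0x_j,x_{j,i})$ lexicographically in
$(j,i)$. With $Y=0$, the loss $|y-y'|$ takes the values $0$, $r_0$ and $1$. The
selected pair $(J,I)$ has zero training error, and its risk lies in
$[r_{J,I},2r_{J,I}]$. The index $J$ is geometric with mean $2^n$, so
$|n-\log_2J|\le c$ with probability at least $1-2^{1-c}$. On this event, the
posterior density of $\ln r_{J,I}$ is proportional to $(1-r)^{n-\log_2J}$, and so it
is at most $2^c/\Lambda$. The probability of success is at most
$2^{1-c}+2^c\ln(2\theta^2)/\Lambda$. Take $c$ large, then $r_0$ small. $\Box$

\subsection{Discussion}

\subsubsection*{The size of the test sample}

\noindent For an arbitrary class, the minimax rule lets the data choose the test size,
and this size is itself the estimate. By Lemma \ref{lem:cons}(c), $T_n$ can be found
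by bisection with $O(\ln n)$ trainings. To remove the dependence on the order of the
observations, one can replace $T_n$ by its median over all orderings. If an
inequality of Theorem \ref{thm:fixed} fails for the median, it fails for at least half
of the orderings. So the theorem remains true with probability $1-4\delta$.

\subsubsection*{Leave-one-out versus the critical test size}

\noindent By Lemma \ref{lem:cons}(b), every training error is a leave-one-out error.
Hence
\[
\Rh^{loo}_n-\Rh_n=(1-\Rh_n)\Pr(T_n=1\mid\text{the unordered sample}).
\]
When the overfit dominates the remainder, Theorem \ref{thm:law} says that $T_n$
behaves like a geometric variable of parameter $G_n/(1-\Rh_n)$. Leave-one-out
estimates this parameter by averaging $\one\{T_n=1\}$. That is the unbiased choice, in
agreement with Proposition \ref{prop:loo}, but it ignores how large $T_n$ is when
$T_n>1$.

\subsubsection*{Other algorithms and other losses}

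\noindent Propositions \ref{prop:upper} and \ref{prop:loo} and Theorem \ref{thm:law}
use only the symmetry of the algorithm and Lemma \ref{lem:cons}(a). They therefore
hold for minimizers of the number of errors plus a fixed penalty, and for scenario
programs, convex or not, with ties broken by a fixed order. They also hold for
minimizers of the total hinge loss plus a fixed penalty, if $\ell$ is the indicator of
a margin smaller than one. For a loss with values in $[0,1]$, attach an independent
uniform variable $U_i$ to each observation. The rounded loss
$\one\{L(Y_i,\phi(X_i))>U_i\}$ has the same risk, and our results apply to its
minimizer.

\subsubsection*{Confidence sets}

\noindent The variable $\cE$ in (\ref{eq:E}) is an explicit function of $r=\Rt_\sn$
and of observed quantities. Suppose the sample size is drawn from a known window.
The values of $r$ for which this function lies in $[t_1,t_2]$ then form a confidence
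set for $\Rt_\sn$. Its coverage is exactly $e^{-t_1}-e^{-t_2}$, conditionally on the
selected predictor, for every class and every distribution.

\section{Appendices}

\subsection{Notations and definitions}

\begin{center}
\begin{tabular}{lll}
\hline
Name & Notation & Definition\\ \hline\hline
Generalization error & $\Rt_n$ & $R(\phi_n)$\\
Resubstitution estimate & $\Rh_n=K_n/n$ & $\frac1n\sum_i\ell(\phi_n,Z_i)$\\
Overfit & $G_n$ & $(\Rt_n-\Rh_n)_+$\\
Critical test size & $T_n$ & first $\nu$ with an error on $\cD^{ts}_\nu$\\
Smoothed test size & $\Gamma_n$ & $\xi_1+\dots+\xi_{T_n}$\\
Estimator of the overfit & $\Gh^{CV}_n$ & $(1-\Rh_n)/\Gamma_n$\\ \hline
\end{tabular}
\end{center}

\subsection{Proofs}

\subsubsection{Proof of Lemma \ref{lem:cons}}

(a) Adding $z$ leaves the number of errors of $\phi_{\cD}$ unchanged and lowers that
of no predictor. So the minimizers for $\cD+z$ form a subset of the minimizers for
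$\cD$, and this subset contains $\phi_{\cD}$. Its first element is $\phi_{\cD}$.

(b) Removing $z$ lowers the number of errors of $\phi_{\cD+z}$ by one, and that of any
predictor by at most one. So the minimizers for $\cD$ form a subset of the minimizers
for $\cD+z$, and this subset contains $\phi_{\cD+z}$.

(c) If $T_n>\nu$, there is no error on $\cD^{ts}_\nu$ by definition. Conversely,
suppose there is no error on $\cD^{ts}_\nu$, and put the test observations back one at
a time. By (a), $\phi_{\cD^{tr}_\nu}=\phi_{\cD^{tr}_{\nu-1}}=\dots=\phi_n$. No smaller
test sample produces an error, so $T_n>\nu$. $\Box$

\subsubsection{Proof of Lemma \ref{lem:law}}

Both sides of (\ref{eq:law}) vanish if $\nu>n-k$, so let $\nu\le n-k$. Split the event
according to the set of positions of the $k$ training errors. Moving these
observations to the front, while keeping the relative order of the others, changes
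neither $\phi_n$ nor $T_n$. Each of the $\binom nk$ sets therefore contributes as much
as $\{1,\dots,k\}$.

By Lemma \ref{lem:cons}(a) and (c), the following two events are equal:
\begin{itemize}
\item the training errors of $\phi_n$ are at positions $1,\dots,k$, and $T_n>\nu$;
\item $A_{k,n-k-\nu}$ occurs, and $\phi_{n-\nu}$ classifies $Z_{n-\nu+1},\dots,Z_n$
correctly.
\end{itemize}
On this event $\phi_n=\phi_{n-\nu}$. Given $\cD_{n-\nu}$, the last $\nu$ observations
are all well classified with probability $(1-R(\phi_{n-\nu}))^\nu$. This proves
(\ref{eq:law}).

For (\ref{eq:mono}), let $\phi'$ be trained on $Z_2,\dots,Z_{k+m+1}$. On $A_{k+1,m}$,
Lemma \ref{lem:cons}(b) gives $\phi'=\phi_{k+m+1}$. Hence $A_{k,m}$ occurs for the
shifted sample, and $\phi'$ misclassifies $Z_1$. Given the shifted sample, the latter
event has probability $R(\phi')$. $\Box$

\subsubsection{Proof of Lemma \ref{lem:bin}}

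We have
\[
\frac1{\kappa_r(j,k)}=\sum_{i=0}^k\ \prod_{l=0}^{i-1}\frac{(k-l)(1-r)}{(j-k+l+1)\,r}.
\]
Each factor increases with $k$ and decreases with $j$, and the number of terms
increases with $k$. This gives the monotonicity.

The relation $(j-i)r\Pr(W=i)=(i+1)(1-r)\Pr(W=i+1)$ gives, for any function $f$, the
classical identity
\[
\E[(jr-W)f(W)]=(1-r)\,\E[W(f(W-1)-f(W))].
\]
With $f(i)=\one\{i\le k\}$, it becomes
\[
x:=(j-k)\,r\,\kappa_r(j,k)=\E(jr-W\mid W\le k).
\]
Let $x'=\E(k-W\mid W\le k)$. Then $x,x'\ge0$ and $x-x'=jr-k$, so that
$x=(jr-k)_++\min(x,x')$. With $f(i)=(k-i)_+$, the identity becomes
\[
xx'+\mathrm{Var}(W\mid W\le k)=(1-r)\,\E(W\mid W\le k)\le\min(k,jr).
\]
Thus $0\le\min(x,x')\le\sqrt{\min(k,jr)}$. $\Box$

\subsubsection{Proof of Lemma \ref{lem:haz}}

For $t\ge0$, let
$\Psi_j(t)=\E(\exp(-t\sum_{i=j}^Jh_i\zeta_i)\mid J\ge j)$. Since $h_{N'}=1$, we have
$\Psi_{N'}(t)=1/(1+t)$. If $\Psi_{j+1}(t)=1/(1+t)$, then
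\[
\Psi_j(t)=\frac{h_j+(1-h_j)\Psi_{j+1}(t)}{1+h_jt}=\frac1{1+t}.
\]
By backward induction, $\Psi_a$ is the Laplace transform of the standard exponential
law.

Next, let $j^*$ be the first index with $h_a+\dots+h_{j^*}>1+t$. If there is none, the
second claim is trivial. Otherwise $\sum_{a\le j<j^*}h_j>t$, and the probability to be
bounded is $\Pr(J\ge j^*)=\prod_{a\le j<j^*}(1-h_j)\le e^{-t}$. $\Box$

\end{document}
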